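# Entropy Determines the Price of Privacy in Geodesic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Geodesic regression fits a geodesic to responses on a Riemannian manifold, and the fit may have to be released under differential privacy (DP). Earlier work bounds the sensitivity of one mechanism in terms of Jacobi fields and curvature. We determine how the geometry limits all mechanisms. For data near a geodesic of length at most $L$, we define the price of privacy as the number of records that the best private geodesic must miss. On every closed manifold this price is $h_{\rm top}L/\epsilon$, up to absolute constants and lower-order terms, where $h_{\rm top}$ is the topological entropy of the geodesic flow. This holds for pure and approximate DP alike. On non-compact manifolds the two notions separate. In negative curvature, pure DP is governed by the volume entropy and approximate DP by the critical exponent of the fundamental group. The price is of order $\log L$ on the sphere and on Kendall's planar shape space. On positive definite matrices it is linear in $L$ under pure DP and essentially $\log^*L$ under approximate DP.

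## 1 Introduction and Motivation

Linear regression describes a trend by an intercept and a slope. When the responses are directions, shapes or covariance matrices, the straight line is replaced by a geodesic, specified by a footpoint and a shooting vector (Fletcher, 2011). Geodesics can separate exponentially fast, refocus, or return many times to the same region. These effects matter once the trend is long compared with the scale of the manifold. Schötz (2022), for instance, observes that fast geodesics on a circle can approximate arbitrary responses at suitably irregular covariates.

When the records belong to individuals, differential privacy (Dwork et al., 2006) limits what the released fit may reveal. Private estimation on manifolds began with the Fréchet mean (Reimherr et al., 2021; Soto et al., 2022). Recent work treats inference (Jiang et al., 2026) and relates the privacy of heat diffusion to Ricci curvature (Chang et al., 2026). Throughout this literature the geometry enters through curvature bounds.

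Kulkarni and Soto (2025) introduced private geodesic regression. Assuming residuals of size at most $\tau$, they use Jacobi fields to bound the sensitivity of the K-Norm Gradient mechanism. Their bound is $2\tau/n$ in nonnegative curvature, with the data confined to a small ball when the curvature is positive. In negative curvature it grows exponentially with the radius of the data. This leaves open which property of the manifold determines the accuracy that a private method can attain. We know of no published lower bound for the problem.

In this paper we show that, for long geodesics, the answer is the entropy of the geodesic flow. Pure DP pays for the growth rate of all geodesics that start in a bounded set. On closed, Hadamard and negatively curved manifolds, approximate DP pays for the growth rate of those that remain in a bounded set. The upper and lower bounds differ by absolute factors, independent of the metric and the dimension. The table gives the resulting order of $\epsilon$ times the price.

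| Manifold | Pure DP | Approximate DP |
|---|---|---|
| Round sphere, Kendall's planar shape space | $\log L$ | $\log L$ |
| Generic positively curved metric on $S^2$ | $L$ | $L$ |
| $\mathrm{SPD}(k)$, $k\ge2$ | $k^{3/2}L$ | $\log^*L$, up to logarithmic factors |
| Hyperbolic manifold $\mathbb H^d/\Gamma$ with critical exponent $h_\Gamma>0$ | $(d-1)L$ | $h_\Gamma L$ |

Thus the sign of the curvature does not determine the price. Under approximate DP even the full Jacobi equation does not, since all hyperbolic manifolds of a given dimension share it.

Nets and packings are standard tools for pure DP (Hardt and Talwar, 2010; Kasiviswanathan et al., 2011). The closest work on the dynamical side is non-private. McGoff and Nobel (2020) show that a family of dynamical models has positive Gaussian mean width exactly when it has positive entropy, and Kerr and Li (2007) characterise positive entropy by combinatorial independence. Those characterisations are qualitative. Our main task is to recover the value of the entropy, under approximate DP, when each record sees the geodesic at a single time and nothing is assumed about the dynamics.

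## 2 Background and Notation

### 2.1 Riemannian Manifolds

Let $\mathcal M$ be a smooth, complete, connected Riemannian manifold of dimension $d$, with distance $d(\cdot,\cdot)$ and closed balls $B_r(m_0)$. It is *closed* if it is compact. It is *Hadamard* if it is simply connected and has nonpositive curvature. A variation through geodesics has a variation field $J$ that solves the Jacobi equation
$$J''+R(J,\dot\gamma)\dot\gamma=0 .$$

We use two standard facts. On a Hadamard manifold, the distance between two geodesics is a convex function of time. If two curves stay within a distance $u$ that is less than the injectivity radius, then any lift of one to the universal cover $\widetilde{\mathcal M}$ stays within $u$ of a lift of the other.

### 2.2 Geodesic Regression

The usual model has covariates in $[0,1]$ and shooting vectors of norm at most $L$. We change units so that a dataset is $D=\{(x_i,y_i)\}_{i=1}^n\in([0,L]\times\mathcal M)^n$ and geodesics have speed at most one. Put
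$$\mathcal G_r(L)=\{x\mapsto \mathrm{Exp}(p,xv),\ x\in[0,L]\ :\ p\in B_r(m_0),\ \|v\|\le1\}.$$
Let $\mathcal T_r(L)\subset\mathcal G_r(L)$ consist of the *trapped* geodesics, those whose whole image lies in $B_r(m_0)$.

As in Kulkarni and Soto (2025), $\gamma$ is *$\tau$-close* to $D$ if $d(\gamma(x_i),y_i)\le\tau$ for all $i$. We call $D$ *admissible* if some $\gamma\in\mathcal G_r(L)$ is $\tau$-close to it. A curve $\gamma$ *misses* record $i$ if $d(\gamma(x_i),y_i)>3\tau$.

Let $N(\mathcal G,\rho)$ be the largest number of curves in $\mathcal G$ whose mutual uniform distances exceed $\rho$. Define the *entropy* and the *trapped entropy* by
$$h=\sup_{r,\rho>0}\limsup_{L\to\infty}\frac{\log N(\mathcal G_r(L),\rho)}{L},\qquad 
h_{\rm tr}=\sup_{r,\rho>0}\limsup_{L\to\infty}\frac{\log N(\mathcal T_r(L),\rho)}{L}.$$

On a closed manifold both equal the topological entropy $h_{\rm top}$ of the unit-speed geodesic flow (see Paternain, 1999). The variable speed contributes only a factor $O(L)$, because rounding it to a multiple of $\rho/L$ moves a geodesic by at most $\rho$. A theorem of Mañé (1997), together with the area formula, expresses this number through Jacobi fields:
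$$h_{\rm top}=\lim_{L\to\infty}\frac1L\log\int_{\mathcal M}\int_{\|v\|\le L}\big|\det d_v\mathrm{Exp}(p,v)\big|\,dv\,dp. \tag{1}$$

### 2.3 Differential Privacy

Two datasets of size $n$ are adjacent if they differ in one record. A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\Pr(\mathcal A(D)\in O)\le e^\epsilon\Pr(\mathcal A(D')\in O)+\delta$$
for all events $O$ and all adjacent $D,D'$, admissible or not. Pure DP is the case $\delta=0$. For datasets differing in $m$ records the same inequality holds with parameters $(m\epsilon,\,me^{m\epsilon}\delta)$. This is called group privacy.

**Definition 2.1.** Fix $r$ and $\tau$. The *price of privacy* $P_{\epsilon,\delta}(L)$ is the least integer $k\ge0$ with the following property. For every $n$, some $(\epsilon,\delta)$-DP mechanism releases a geodesic which, on every admissible dataset of size $n$, misses at most $k$ records with probability at least $9/10$.

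Without privacy no record need be missed. The price is nondecreasing in $L$ and nonincreasing in $\delta$.

We write $H$ for Shannon entropy and $I$ for mutual information, with natural logarithms. Let $X,W$ be finitely valued, and let $\mu_x$ be the law of $W$ given $X=x$. For every probability law $\nu$ and every function $g$,
$$I(X;W)\le\max_x \mathrm{KL}(\mu_x\|\nu),\qquad 
\mathbb E\,g(X,W)\le I(X;W)+\log\max_w\mathbb E\,e^{g(X,w)}. \tag{2}$$
The second bound follows from the Donsker–Varadhan inequality.

## 3 Entropy Analysis

**Assumption 3.1.** The sectional curvatures of $\mathcal M$ lie in an interval $[\kappa_l,\kappa_h]$, and its injectivity radius is at least some $\iota\in(0,\infty)$.

Every closed or homogeneous manifold satisfies this assumption.

**Theorem 3.2.** *Let Assumption 3.1 hold. Then $h<\infty$, and there are $r_0,\tau_0>0$ with the following property. For all $r\ge r_0$ and $\tau\in(0,\tau_0]$ there is $\delta_0>0$ such that (a)–(c) hold for every $\epsilon\in(0,1]$. The parameter $\delta$ may depend on $L$.*

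*(a) Under pure DP,*
$$\frac h5\le\limsup_{L\to\infty}\frac{\epsilon P_{\epsilon,0}(L)}{L}\le 2h .$$

*(b) If $0\le\delta\le\delta_0\epsilon$, then*
$$\liminf_{L\to\infty}\frac{\epsilon P_{\epsilon,\delta}(L)}{L}\ge\frac{h_{\rm tr}}5 .$$

*(c) If $\mathcal M$ is Hadamard or $\kappa_h<0$, and if $\delta\in(0,\frac12)$ satisfies $\log(1/\delta)=o(L)$, then*
$$\limsup_{L\to\infty}\frac{\epsilon P_{\epsilon,\delta}(L)}{L}\le 8h_{\rm tr}.$$

*In particular, on every closed manifold and for all $0\le\delta\le\delta_0\epsilon$,*
$$\Big(\frac{h_{\rm top}}5-o(1)\Big)\frac L\epsilon\ \le\ P_{\epsilon,\delta}(L)\ \le\ \big(2h_{\rm top}+o(1)\big)\frac L\epsilon .$$

The lower bounds hold even if the covariates are public and the mechanism may release an arbitrary curve. We prove (a) and (b) in this section, and (c) in Appendices A and B.

### 3.1 The Upper Bound for Pure DP

Take a maximal subset of $\mathcal G_r(L)$ with mutual distances exceeding $\tau$. Release a member $\sigma$ with probability proportional to $\exp(-\epsilon\,\mathrm{miss}(\sigma)/2)$, where $\mathrm{miss}(\sigma)$ counts the missed records. This is the exponential mechanism (McSherry and Talwar, 2007), so it is $\epsilon$-DP.

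On admissible data some member is $2\tau$-close and has weight one. The probability of more than $k$ misses is therefore at most $N(\mathcal G_r(L),\tau)e^{-\epsilon k/2}$. Hence
$$P_{\epsilon,0}(L)\le\frac2\epsilon\log\big(10\,N(\mathcal G_r(L),\tau)\big), \tag{3}$$
which gives the upper bound in (a).

### 3.2 Coding Geodesics by Words

Let $\kappa=\max(|\kappa_l|,|\kappa_h|)$. Fix $t_0\in(0,1]$ with $2t_0<\iota$ and $4\kappa t_0^2\le1$. The constants $C_1,C_2,C_3$ below depend only on $\mathcal M$.

**Lemma 3.3.** *Suppose two geodesics of speed at most one are within $u\le t_0/2$ of each other at times $0$ and $t_0$. Then they are within $4ue^{t/t_0}$ at every time $t\ge0$.*

*Proof.* Join their positions at time $0$ by a minimising geodesic $p_s$, $s\in[0,1]$. Join their positions at time $t_0$ likewise by $q_s$. Since $d(p_s,q_s)\le2t_0<\iota$, the curves
$$\gamma_s(t)=\mathrm{Exp}\big(p_s,(t/t_0)\,\mathrm{Log}(p_s,q_s)\big)$$
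form a smooth family of geodesics of speed at most $2$ joining the two given ones.

The Jacobi field $J=\partial_s\gamma_s$ satisfies $\|J(0)\|,\|J(t_0)\|\le u$ and $\|J''\|\le\|J\|/t_0^2$. Let $m=\max_{[0,t_0]}\|J\|$. Linear interpolation in a parallel frame gives $m\le u+m/8$, so $m\le2u$. Taylor's formula then gives $t_0\|J'(0)\|\le3u$. Grönwall's inequality applied to $\|J\|+t_0\|J'\|$ yields $\|J(t)\|\le4ue^{t/t_0}$. Integrating over $s$ finishes the proof. ∎

By the Bishop–Gromov inequality, a ball of radius $R\le1$ in $\mathcal M$ or $\widetilde{\mathcal M}$ contains at most $C_1(R/u)^d$ points at mutual distances exceeding $u$, for any $u\le R$. Put $Q=6^dC_1$. If $3\tau\le1$, every ball of radius $3\tau$ is then covered by at most $Q$ sets of diameter at most $\tau$.

Given $\rho>0$ and $T\ge2$, set $\lambda=10e^{2T/t_0}$ and suppose that
$$\tau\le\min(\rho,t_0)/\lambda. \tag{4}$$
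Let $Z\subset\mathcal M$ be a maximal set with mutual distances exceeding $\tau$. Choose $\pi:\mathcal M\to Z$ with $d(y,\pi y)\le\tau$ for all $y$. Put $\ell=2\lfloor L/T\rfloor$, and let $s_1<\dots<s_\ell$ be the times
$$0,\ t_0,\ T,\ T+t_0,\ 2T,\ 2T+t_0,\ \dots$$
The *word* of $\gamma\in\mathcal G_r(L)$ is $(\pi\gamma(s_1),\dots,\pi\gamma(s_\ell))$.

By Lemma 3.3, two geodesics with the same letters at times $iT$ and $iT+t_0$ stay within $8\tau e^{2T/t_0}$ on $[iT,(i+2)T]$. This has two consequences.

* **(W1)** Geodesics with the same word are within $\rho$ of each other on $[0,L]$.
* **(W2)** For $j\ge3$, the first $j-1$ letters confine the $j$th to a ball of radius $\lambda\tau$. It therefore has at most $C_1\lambda^d\le e^{C_2T}$ possible values. The number of possible values of the first two letters is bounded independently of $L$.

In particular $\log N(\mathcal G_r(L),\rho)\le2C_2L+O(1)$ for all $r$ and $\rho$. Thus $h\le2C_2$.

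### 3.3 Three Lemmas on Information

A nonempty finite set of words is *regular*, with branching numbers $b_1,\dots,b_\ell$, if each of its prefixes of length $j-1$ has exactly $b_j$ one-letter continuations. The first lemma is a standard pigeonhole argument (compare Bourgain, 2010).

**Lemma 3.4.** *Let $S$ be a nonempty set of words of length $\ell$ in which each prefix of length $j-1$ has at most $c_j$ continuations. Then $S$ has a regular subset of size at least $|S|/\prod_j(1+\log c_j)$.*

*Proof.* We use induction on $\ell$. Let $n_b$ be the number of prefixes of length $\ell-1$ that have at least $b$ continuations. Then
$$|S|=\sum_{b\le c_\ell}n_b\le(1+\log c_\ell)\max_b\,bn_b .$$
Let $b_\ell$ attain the maximum, and apply the induction hypothesis to the corresponding $n_{b_\ell}$ prefixes. Keep exactly $b_\ell$ continuations of each surviving prefix. ∎

**Lemma 3.5.** *Let $F$ be uniform on a regular set. Let $W=(\Lambda_1,\dots,\Lambda_\ell)$ be a finitely valued tuple of lists of at most $Q$ letters each, jointly distributed with $F$. Then*
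$$\mathbb E\sum_j\mathbf 1\{F_j\in\Lambda_j\}\log b_j\le I(F;W)+\ell\log(1+Q).$$

*Proof.* Call the sum $g(F,W)$. Given its predecessors, $F_j$ is uniform on $b_j$ letters. For a fixed list $\Lambda_j$, the conditional expectation of $b_j^{\mathbf 1\{F_j\in\Lambda_j\}}$ is therefore at most $1+Q$. Hence $\mathbb Ee^{g(F,w)}\le(1+Q)^\ell$ for every fixed $w$, and (2) applies. ∎

**Lemma 3.6.** *Let $X$ take at most $\omega$ values and let $W$ be finitely valued. Suppose that for some $a,\beta\ge0$ the conditional laws satisfy $\mu_x(O)\le e^a\mu_{x'}(O)+\beta$ for all $x,x',O$. Then*
$$I(X;W)\le a+\log2+\beta\log\omega .$$

*Proof.* Fix a value $x_0$. Write $\mu_x=\mu_x^0+\mu_x^1$ with $\mu_x^0=\min(\mu_x,e^a\mu_{x_0})$. The mass of $\mu_x^1$ is at most $\beta$. Regard $(\mu_x^0,\mu_x^1)$ as the joint law of $W$ and an extra bit. Adding this bit cannot decrease the mutual information.

Let $\bar\mu$ be the unweighted average of the $\mu_x$, and apply (2) with $\nu=(\mu_{x_0}/2,\ \bar\mu/2)$. The likelihood ratio is at most $2e^a$ when the bit is $0$, and at most $2\omega$ when it is $1$. ∎

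### 3.4 Proof of the Lower Bounds

**Parameters.** Fix $\eta\in(0,1)$, to be chosen at the end in terms of $\mathcal M$ alone. Choose $r_0$ and $\rho$ so that the growth rates defining $h$ and $h_{\rm tr}$ are both within $\eta$ of their suprema. This remains true for all $r\ge r_0$. Choose $T\ge2$ so that
$$\frac2T\Big(1+\log(1+Q)+\log(1+C_2T)\Big)\le\eta^2 . \tag{5}$$
Let $\tau_0$ be the right side of (4). Fix $r\ge r_0$ and $\tau\le\tau_0$.

**Hard datasets.** Let $S$ be a nonempty set of words of geodesics in $\mathcal G_r(L)$. Let $F$ be uniform on the regular subset given by Lemma 3.4. By (W2) and (5), for large $L$,
$$H(F)=\sum_j\log b_j\ge\log|S|-2\eta^2L. \tag{6}$$

Given $A\subset\{1,\dots,\ell\}$, form the dataset containing
$$m_j=\Big\lfloor\frac{\log b_j}{2\epsilon}\Big\rfloor\ \text{ copies of }(s_j,F_j)\quad\text{for each } j\in A.$$
This dataset is admissible, and its covariates do not depend on $F$. Put $H_A=\sum_{j\in A}\log b_j$. The size $n$ of the dataset satisfies
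$$\epsilon n\ge H_A/2-\ell. \tag{7}$$

Let $\tilde\gamma$ be the output of a mechanism on this dataset, and let $\Phi$ be the number of records it does not miss. Let $\Lambda_j$ list those letters occurring in $S$ that lie within $3\tau$ of $\tilde\gamma(s_j)$. Then $|\Lambda_j|\le Q$, and $W=(\Lambda_j)_j$ inherits the privacy of $\tilde\gamma$. Since $\Phi=\sum_{j\in A}m_j\mathbf 1\{F_j\in\Lambda_j\}$, Lemma 3.5 gives
$$2\epsilon\,\mathbb E\Phi\le I(F;W)+\ell\log(1+Q). \tag{8}$$

The mechanism in Definition 2.1 has $\mathbb E\Phi\ge\frac9{10}(n-P_{\epsilon,\delta}(L))$. Combining this with (5), (7) and (8), we obtain for any $\Delta\ge0$
$$I(F;W)\le\epsilon n+\Delta\quad\Longrightarrow\quad\epsilon P_{\epsilon,\delta}(L)\ge\tfrac29H_A-\Delta-\eta^2L. \tag{9}$$

**Pure DP.** Let $S$ contain all words of $\mathcal G_r(L)$, and let $A$ contain all positions. Group privacy and (2) give $I(F;W)\le\epsilon n$, as in McGregor et al. (2010). By (W1), (6) and (9), for all large $L$,
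$$\epsilon P_{\epsilon,0}(L)\ge\tfrac29\log N(\mathcal G_r(L),\rho)-2\eta^2L. \tag{10}$$
The upper limit in (a) is therefore at least $\frac29(h-\eta)-2\eta^2$.

**Approximate DP.** The bound $I(F;W)\le\epsilon n$ can now fail badly. If the datasets formed an error-correcting code, a private mechanism could publish $F$ exactly. We show that for trapped geodesics such redundancy disappears once a small fraction of the time axis is left without records.

Let $w(K)$ be the number of words of $\mathcal T_r(KT)$. Pieces of trapped geodesics are trapped, so $w(K+K')\le w(K)w(K')$. By Fekete's lemma,
$$a:=\lim_{K\to\infty}\frac{\log w(K)}{KT}=\inf_K\frac{\log w(K)}{KT}.$$
By (W1) and (W2) we have $h_{\rm tr}-\eta\le a\le2C_2$. Fix $K$ such that, with $U=KT$ and $\omega=w(K)$,
$$\log\omega\le(a+\eta^2)U .$$
Put $\delta_0=\omega^{-2}$.

Since the price is monotone in $L$, we may assume that $L=BU$ for a large integer $B$. Let $S$ contain all words of $\mathcal T_r(L)$, so that $\log|S|\ge aL$. Cut $F$ into consecutive blocks $X_1,\dots,X_B$ of $2K$ letters. Each block takes at most $\omega$ values. In particular, the product of the $b_j$ over any block is at most $\omega$.

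For $R\subset\{1,\dots,B\}$, define the total correlation
$$\mathrm{TC}(R)=\sum_{i\in R}H(X_i)-H(X_R)\ge0 .$$
By (6), the full index set has $\mathrm{TC}\le(a+\eta^2)L-(a-2\eta^2)L=3\eta^2L$.

We next discard blocks, following an idea in Austin's (2018) proof of the weak Pinsker property. Start from the full index set. While some $i\in R$ has $I(X_i;X_{R\setminus i})>\eta U$, delete it. A deletion lowers $\mathrm{TC}$ by exactly $I(X_i;X_{R\setminus i})$, so at most $3\eta B$ deletions occur. The final set $R$ satisfies
$$I(X_i;X_{R\setminus i})\le\eta U\quad\text{for all }i\in R. \tag{11}$$
Let $A$ be the set of positions in the surviving blocks. Then
$$H_A\ge H(F)-3\eta B\log\omega\ge(h_{\rm tr}-C_3\eta)L,\qquad C_3=6C_2+6. \tag{12}$$

Let $n_i$ be the number of records in block $i\in R$. Then $\epsilon n_i\le\frac12\log\omega$. When $X_{R\setminus i}$ is fixed, changing $X_i$ changes at most $n_i$ records. By group privacy, Lemma 3.6 applies conditionally, with exponent $\epsilon n_i$ and
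$$\beta=n_ie^{\epsilon n_i}\delta\le\tfrac12\delta_0\sqrt\omega\,\log\omega .$$
Since $\beta\log\omega\le1$, it gives
$$I(X_i;W\mid X_{R\setminus i})\le\epsilon n_i+2. \tag{13}$$

The dataset depends on $F$ only through $X_R$. The chain rule, followed by (11), (13) and (5), yields
$$\begin{aligned}
I(F;W)&=\sum_{i\in R}I\big(X_i;W\mid X_{R\cap[1,i)}\big)\le\sum_{i\in R}I\big(X_i;W,X_{R\setminus i}\big)\\
&=\sum_{i\in R}\Big[I(X_i;X_{R\setminus i})+I(X_i;W\mid X_{R\setminus i})\Big]\\
&\le\eta L+\epsilon n+2B\le\epsilon n+2\eta L .
\end{aligned} \tag{14}$$
By (9) and (12), the lower limit in (b) is at least $\frac29(h_{\rm tr}-C_3\eta)-3\eta$.

Finally, $\frac29>\frac15$. A sufficiently small $\eta$ therefore gives each lower bound whose entropy is positive. A lower bound whose entropy is zero is trivial. ∎

### 3.5 The Least-Squares Energy

The same invariant controls the usual energy
$$E(\gamma;D)=\frac1{2n}\sum_i d(\gamma(x_i),y_i)^2,$$
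with no closeness assumption on the data. Let $\mathcal M$ be closed and let $r\ge\operatorname{diam}\mathcal M$. Let $n^*(\alpha,L)$ be the least $n_0$ such that, for every $n\ge n_0$, some $(\epsilon,\delta)$-DP mechanism satisfies
$$\mathbb E\,E(\tilde\gamma;D)\le\min_{\gamma\in\mathcal G_r(L)}E(\gamma;D)+\alpha\quad\text{for all $D$ of size $n$.}$$

**Corollary 3.7.** *There are $\alpha_0,\delta_0>0$ such that, for $0<\alpha\le\alpha_0$, $\epsilon\in(0,1]$ and $0\le\delta\le\delta_0\epsilon$,*
$$\frac{h_{\rm top}}3\le\liminf_{L\to\infty}\frac{\epsilon n^*}{L}\le\limsup_{L\to\infty}\frac{\epsilon n^*}{L}\le\frac{h_{\rm top}(\operatorname{diam}\mathcal M)^2}{\alpha}.$$

*Proof.* Write $\mathsf d=\operatorname{diam}\mathcal M$. Sample from a maximal $\rho$-separated subset of $\mathcal G_r(L)$ with weights $\exp(-\epsilon nE/\mathsf d^2)$. This is $\epsilon$-DP because $nE$ has sensitivity at most $\mathsf d^2/2$. By the Gibbs variational principle, the expected excess energy is at most
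$$\rho\,\mathsf d+\frac{\mathsf d^2\log N(\mathcal G_r(L),\rho)}{n\epsilon}.$$
Letting $L\to\infty$ and then $\rho\to0$ gives the upper bound.

For the lower bound, assume $h_{\rm top}>0$. Use the datasets constructed for approximate DP, with $\tau=\tau_0$ and $L$ rounded down to a multiple of $U$. For small $\eta$, (7) and (12) give $\epsilon n\ge h_{\rm top}L/3$. Then (8) and (14) give $\mathbb E\Phi\le2n/3$. The expected energy of the release is thus at least $\frac13\cdot\frac{9\tau^2}2$, while the minimum energy is at most $\tau^2/2$. The excess is at least $\tau^2$, so we may take $\alpha_0=\tau^2/2$. ∎

## 4 Examples

In this section $\tau$ is small and fixed, $L$ is large, and implied constants may depend on $\mathcal M$ and $\tau$.

### 4.1 Sphere and Kendall Shape Space

Kendall's planar shape space is a complex projective space. Like the round sphere it has zero entropy, and we can identify the exact order of the price.

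**Proposition 4.1.** *On both spaces, $P_{\epsilon,\delta}(L)=\Theta(\epsilon^{-1}\log L)$ for $\epsilon\le1$ and $0\le\delta\le\epsilon/100$.*

*Proof.* Fix a simple closed unit-speed geodesic $c$, of length $\ell_c$. Every geodesic of speed at most one has the form $x\mapsto g\,c(ux)$, with $u\in[0,1]$ and $g$ in the compact isometry group. Hence $N(\mathcal G_r(L),\tau)=O(L)$, and (3) gives the upper bound.

For the lower bound, take $c(0)=m_0$ and an even integer $b\ge\ell_c/\tau$. Put $K=\lfloor\log_b(L/\ell_c)\rfloor$. Let $u=\sum_{j\le K}z_jb^{-j}$, with the $z_j$ independent and uniform on $\{0,b/2\}$. At time $x_j=\ell_cb^{j-1}$, the point $c(ux_j)$ is within $\tau$ of $y_j=c(\ell_cz_j/b)$. Take $\lfloor1/\epsilon\rfloor$ copies of each $(x_j,y_j)$. This dataset is admissible.

For small $\tau$ the two possible values of $y_j$ are more than $6\tau$ apart. By group privacy, each cluster is therefore missed with probability at least $(1-e/100)/(1+e)>1/4$. It follows that $n/4\le P_{\epsilon,\delta}(L)+n/10$, where $n=K\lfloor1/\epsilon\rfloor$. ∎

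This low price is not a consequence of positive curvature. A $C^\infty$ open and dense set of positively curved metrics on $S^2$ has $h_{\rm top}>0$ (Knieper and Weiss, 2002). By Theorem 3.2, arbitrarily small perturbations of the round metric raise the price to order $L/\epsilon$.

### 4.2 Symmetric Positive Definite Matrices

When $\kappa_h\le0$, the entropy $h$ is the exponential growth rate of the volume of balls in $\widetilde{\mathcal M}$, by the argument of Manning (1979). Indeed, by convexity, lifted geodesics with nearby endpoints are uniformly close. Conversely, geodesics from one point to separated endpoints in $\widetilde{\mathcal M}$ project to separated curves.

The space $\mathrm{SPD}(k)$ with the affine-invariant metric is Hadamard. In terms of the vector $a$ of log-eigenvalues, its volume density is proportional to $\prod_{i<j}\sinh(|a_i-a_j|/2)$. Therefore
$$h=\max_{\|a\|=1}\ \frac12\sum_{i<j}|a_i-a_j|=\sqrt{k(k^2-1)/12}.$$
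The growth rate is a true limit here. For $k\ge2$, (3) and (10) thus give a pure-DP price of order $k^{3/2}L/\epsilon$, with absolute constants.

Under approximate DP the dependence on $L$ almost vanishes. We write $\log^*$ for the iterated logarithm.

**Proposition 4.2.** *Let $\mathcal M$ be a Hadamard manifold with curvature bounded below. For $\epsilon\le1$ and $\delta\in(0,\frac12)$,*
$$P_{\epsilon,\delta}(L)\le\frac{\log^*L}{\epsilon}\,\operatorname{polylog}\frac{\log^*L}{\epsilon\delta}.$$
*For fixed $\epsilon<1/4$ and $\delta\le(\log^*L)^{-2}/50$, we also have $P_{\epsilon,\delta}(L)=\Omega(\log^*L)$.*

*Proof.* The upper bound is Theorem A.1 with $f\equiv1$.

The lower bound uses Bun et al. (2015, Theorem 3.2). For fixed $\epsilon<1/4$ and $\delta\le1/(50n^2)$, an $(\epsilon,\delta)$-DP algorithm that returns a point between the least and greatest of any $z_1,\dots,z_n\in\{1,\dots,K\}$, with probability at least $3/4$, requires $n=\Omega(\log^*K)$. Our reduction adapts their common-prefix construction.

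Put $K=\lfloor\log_{100}(L/\tau)\rfloor$ and $n=P_{\epsilon,\delta}(L)+1$. We may assume $n\le\log^*L$. Let $c$ be a unit-speed geodesic line with $c(0)=m_0$. Draw $u$ uniformly from $[0,1)$, and set
$$x(z)=100^z\tau,\qquad y(z)=c\big(\tau\lfloor100^zu\rfloor\big).$$
The records $(x(z_i),y(z_i))$ are $\tau$-close to $x\mapsto c(ux)$. Run the mechanism on them, and return the largest $z\le K$ for which the output does not miss $(x(z),y(z))$, or $1$ if there is none. This procedure is private for each fixed $u$.

With probability at least $9/10$ some record is not missed, and then the answer is at least $\min z_i$. Now let $z=\max z_i+j$ with $j\ge1$. Given the records and the released geodesic, $y(z)$ is uniform on $100^j$ points of $c$ spaced $\tau$ apart. At most seven of them lie in any ball of radius $3\tau$. The answer therefore exceeds $\max z_i$ with probability at most $7/99$. The procedure succeeds with probability above $3/4$, so $n=\Omega(\log^*K)=\Omega(\log^*L)$. ∎

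### 4.3 Hyperbolic Manifolds

Let $\mathcal M=\mathbb H^d/\Gamma$ have positive injectivity radius. Then $h=d-1$ for every $\Gamma$. By Lemma B.1, $h_{\rm tr}$ is the critical exponent $h_\Gamma$. This is $0$ for $\mathbb H^d$ and $d-1$ for closed quotients. For convex cocompact $\Gamma$ it is the Hausdorff dimension of the limit set (Sullivan, 1979). These manifolds are locally isometric, yet their prices under approximate DP range from about $\log^*L$ to order $L$.

## 5 Discussion

Kulkarni and Soto (2025) tied privacy in geodesic regression to Jacobi fields. Theorem 3.2 and formula (1) identify the form this connection takes for optimal mechanisms on closed manifolds. The relevant quantity is the logarithm of the integrated Jacobi determinant. In particular, the price grows at most linearly in the length of the geodesic on every manifold of bounded geometry, even when individual Jacobi fields grow exponentially.

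The theorem concerns long geodesics and a small fixed tolerance, and its thresholds $\tau_0$ and $\delta_0$ are not explicit. It does not address estimation at resolutions finer than $\tau$. The mechanisms search over large nets, and we make no claim of computational efficiency.

Two questions remain open. The first is the exact leading constant. The second is the approximate-DP price on non-compact manifolds outside part (c). There we have only the bounds in (a) and (b), and an invariant larger than $h_{\rm tr}$ may be needed.

## Appendix A. Upper Bound for Approximate DP

Assume $\kappa_h\le0$, so that $\widetilde{\mathcal M}$ is Hadamard. Let $f(t)$ be the largest number of lifts of a single point of $\mathcal M$ in a closed ball of radius $t$ in $\widetilde{\mathcal M}$. Equivalently, $f(t)$ is the largest number of geodesics of length at most $t$ joining two given points. It is finite by volume comparison, since distinct lifts are at least $2\iota$ apart.

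Let $\mathcal X$ consist of $L$ and the multiples of $\tau$ in $[0,L]$. We use an $(\epsilon/8,\delta/3)$-DP *interior point* algorithm. Given a multiset of $m$ points of $\mathcal X$, it returns a point of $\mathcal X$ between their minimum and maximum with probability at least $0.99$. Cohen et al. (2023) give such an algorithm with
$$m\le\epsilon^{-1}\log^*|\mathcal X|\cdot\operatorname{polylog}\big(\log^*|\mathcal X|/(\epsilon\delta)\big).$$
For Theorem 3.2(c), the value $m=O(\epsilon^{-1}\log|\mathcal X|)$ given by the exponential mechanism already suffices.

**Theorem A.1.** *Let Assumption 3.1 hold with $\kappa_h\le0$. Let $\tau<\min(\iota,\frac13)$, $\epsilon\le1$ and $\delta\in(0,\frac12)$. With $f=f(L+3\tau)$, for every $r$,*
$$P_{\epsilon,\delta}(L)\le\frac8\epsilon\log f+2m+O\Big(\frac1\epsilon\log\frac{2+\log f}{\epsilon\delta}\Big).$$
*The implied constant depends only on $\mathcal M$.*

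*Proof.* Put $\theta=3\epsilon/8$. Let $k$ be the least positive integer such that
$$\xi:=k^2Q^2f\,e^{-\theta(k-1)}\le\delta/900 .$$
By minimality,
$$k\le\theta^{-1}\log f+O\Big(\epsilon^{-1}\log\frac{2+\log f}{\epsilon\delta}\Big).$$
It therefore suffices to miss at most $3k+2m$ records, and we may assume $n>2(k+m)$. Round each $x_i$ to a nearest $\bar x_i\in\mathcal X$, so that $|x_i-\bar x_i|\le\tau/2$.

*Step 1: choosing a time interval.* Sort the rounded covariates. Run the interior point algorithm on those of ranks $k,\dots,k+m-1$ to obtain $t_-$. Run it on the same ranks counted from the top to obtain $t_+$. Replacing a record changes each of these multisets in at most one element, so this step is $(\epsilon/4,2\delta/3)$-DP. If $t_->t_+$, release a fixed default geodesic. Otherwise put $\mathcal I=[t_-,t_+]$.

*Step 2: scoring candidates.* Say that a geodesic $\gamma$ of speed at most one *fits* record $i$ if $d(\gamma(\bar x_i),y_i)\le3\tau/2$. Let $u_D(\gamma)$ be the largest of the three numbers
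$$\#\{\text{unfitted }i\},\qquad k-\#\{\text{fitted }i:\bar x_i\le t_-\},\qquad k-\#\{\text{fitted }i:\bar x_i\ge t_+\}.$$
Let $\mathcal N$ be a maximal set of geodesics of speed at most one whose mutual uniform distances on $\mathcal I$ exceed $\tau$. It is chosen as a function of $\mathcal I$ alone. For $\sigma\in\mathcal N$ define
$$s_D(\sigma)=\min\{u_D(\gamma):\gamma\text{ is within $\tau$ of $\sigma$ on }\mathcal I\}.$$
This score is a nonnegative integer and has sensitivity at most one.

We claim that, for every dataset, at most $k^2Q^2f$ candidates have score below $k$. Let $\sigma$ be such a candidate, and let $\gamma$ attain its score. The leftmost record $i$ fitted by $\gamma$ has $\bar x_i\le t_-$ and is among the first $k$ records. The rightmost fitted record $j$ has $\bar x_j\ge t_+$ and is among the last $k$. This leaves at most $k^2$ pairs $(i,j)$.

Fix a pair and a lift $\tilde y_i$. Lift $\gamma$ so that at time $\bar x_i$ it is within $3\tau/2$ of $\tilde y_i$. At time $\bar x_j$ it is within $3\tau/2$ of some lift $\tilde y_j$. This lift lies within $L+3\tau$ of $\tilde y_i$, so there are at most $f$ choices for it.

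Let $c$ be the geodesic through $\tilde y_i$ and $\tilde y_j$ at these two times, or the constant $\tilde y_i$ if the times coincide. By convexity, the lift of $\gamma$ is within $3\tau/2$ of $c$ on $\mathcal I$. Hence $\sigma$ has a lift within $3\tau$ of $c$ on $\mathcal I$. Cover each of the balls $B_{3\tau}(c(t_\pm))$ by at most $Q$ sets of diameter at most $\tau$. Two candidates whose lifts lie in the same sets at both $t_-$ and $t_+$ are within $\tau$ on $\mathcal I$, again by convexity, and so are equal. This proves the claim.

*Step 3: selection.* We use a truncated exponential mechanism, in the spirit of the choosing mechanism of Beimel et al. (2013). Give $\sigma$ the weight
$$w_D(\sigma)=e^{-\theta s_D(\sigma)}\,\mathbf 1\{s_D(\sigma)<k\},$$
and give a separate default outcome the weight $1/100$. Sample in proportion to the weights. Let $\Sigma_D\ge1/100$ be their sum.

Let $D,D'$ be adjacent. The inequality $w_D(\sigma)\le e^\theta w_{D'}(\sigma)$ can fail only if $s_D(\sigma)=k-1$. By the claim, $w_D(O)\le e^\theta w_{D'}(O)+\xi$ for every set $O$ of outcomes. In the same way, $\Sigma_{D'}\le e^\theta\Sigma_D+\xi$. Therefore
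$$\frac{w_D(O)}{\Sigma_D}\le e^{2\theta}\frac{w_{D'}(O)}{\Sigma_{D'}}+\frac{(1+e^\theta)\xi}{\Sigma_D}\le e^{3\epsilon/4}\frac{w_{D'}(O)}{\Sigma_{D'}}+\frac\delta3 .$$
By composition, the whole mechanism is $(\epsilon,\delta)$-DP.

*Accuracy.* Let $\gamma^*$ be $\tau$-close to $D$. It fits every record. With probability at least $0.98$ both interior point calls succeed. In that case $t_-\le t_+$, at least $k$ rounded covariates are $\le t_-$, at least $k$ are $\ge t_+$, and at most $2(k+m)$ lie outside $\mathcal I$.

It follows that $u_D(\gamma^*)=0$. By maximality of $\mathcal N$, some candidate has weight one, so the default has probability at most $0.01$. Any other output $\sigma$ is within $\tau$ on $\mathcal I$ of a geodesic that fits all but fewer than $k$ records. For each such fitted record with $\bar x_i\in\mathcal I$,
$$d(\sigma(x_i),y_i)\le\tau/2+\tau+3\tau/2=3\tau .$$
Thus at most $3k+2m$ records are missed, with probability at least $0.97$. ∎

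## Appendix B. Trapped Entropy in Negative Curvature

Let $\Gamma$ be the deck group of $\widetilde{\mathcal M}\to\mathcal M$, and let $o$ be a lift of $m_0$. Define
$$h_\Gamma=\limsup_{t\to\infty}\frac1t\log\#\{g\in\Gamma:d(o,go)\le t\},\qquad h_f=\limsup_{t\to\infty}\frac{\log f(t)}t .$$
The next lemma is close to results of Bishop and Jones (1997) and Otal and Peigné (2004), and uses a similar concatenation argument. We give a proof because the count $f$ must be controlled uniformly in both endpoints.

**Lemma B.1.** *Let Assumption 3.1 hold. If $\mathcal M$ is Hadamard or $\kappa_h<0$, then $h_{\rm tr}=h_\Gamma=h_f$.*

*Proof.* A geodesic in $\mathcal T_r(L)$ lifts to one that starts in $B_r(o)$ and ends in some $B_r(go)$ with $d(o,go)\le L+2r$. Cover each of these balls by a fixed number of sets of diameter at most $\rho$. By convexity, geodesics with endpoints in the same two sets are within $\rho$ of each other. Hence $h_{\rm tr}\le h_\Gamma$, and clearly $h_\Gamma\le h_f$. In the Hadamard case $f\equiv1$, and we are done.

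Now let $\kappa_h<0$ and $0<s<h_f$. We show that $h_{\rm tr}\ge s$. Fix an integer $A$ with $e^{-sA}\le1/4$. The sequence $f(\ell)e^{-s\ell}$, $\ell=0,1,\dots$, is unbounded, so for arbitrarily large $\ell$ it exceeds all its earlier values. For such $\ell>2A$,
$$f(\ell)\ge e^{s\ell},\qquad f(\ell-A)\le f(\ell)/4 .$$
Choose $p,q\in\mathcal M$ joined by $f(\ell)$ geodesics of length at most $\ell$. Call those longer than $\ell-A$, together with their reversals, *legs*. There are at least $3f(\ell)/4$ legs in each direction.

By the Rauch comparison theorem there is an angle $\varphi>0$, depending only on $A$ and $\kappa_l$, with the following property. Unit-speed geodesics of $\widetilde{\mathcal M}$ that leave a point at an angle of at most $\varphi$ are within distance one at time $A+1$.

Consider lifted legs that leave a lift $z$ of $p$ or $q$ within angle $\varphi$ of a given unit vector $e$. They end at distinct lifts of one point, all within $\ell-A$ of $\mathrm{Exp}(z,(A+1)e)$. There are therefore at most $f(\ell)/4$ of them. Consequently, from a fixed lift of $p$ we can form at least $(f(\ell)/2)^j$ broken geodesics with $j$ legs, running alternately to lifts of $q$ and of $p$, whose interior angles all exceed $\varphi$.

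We use a standard consequence of the local-to-global principle and the stability of quasi-geodesics (Coornaert et al., 1990, Chapter 3). There are $\ell_0$ and $R$, depending only on $\varphi$ and $\kappa_h$, such that a broken geodesic in $\widetilde{\mathcal M}$ with legs longer than $\ell_0$ and interior angles at least $\varphi$ lies within Hausdorff distance $R$ of the segment joining its ends. Take $\ell>\ell_0+A$.

Suppose the segment and one vertex of the broken geodesic are given. The next vertex is then a lift of a prescribed point, lying within $R$ of a subsegment of length at most $2(\ell+R)$. It has at most $(2\ell+2R+1)f(R+1)\le C\ell$ possible positions, where $C$ does not depend on $\ell$ or $j$. We thus obtain at least $(f(\ell)/(2C\ell))^j$ distinct segments.

Parametrise these segments on $[0,j\ell]$ and project them to $\mathcal M$. They lie in $\mathcal T_r(j\ell)$ for $r=d(m_0,p)+\ell+R$, which does not depend on $j$. They have common endpoints and distinct homotopy classes, so their mutual uniform distances exceed $\iota/2$. Letting $j\to\infty$ gives
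$$h_{\rm tr}\ge s-\frac{\log(2C\ell)}{\ell}.$$
Now let $\ell\to\infty$ and then $s\uparrow h_f$. ∎

*Proof of Theorem 3.2(c).* Condition (4) ensures $\tau<\min(\iota,\frac13)$. By Lemma B.1, $\log f(L+3\tau)\le(h_{\rm tr}+o(1))L$. When $\log(1/\delta)=o(L)$, the other terms in Theorem A.1 are $o(L)$. Hence $\limsup_L\epsilon P_{\epsilon,\delta}(L)/L\le8h_{\rm tr}$. ∎
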